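# Sniffer Channel Assignment with Signal Combining: The Approximation Threshold for Diversity Order at Least Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a passive monitoring system, a sniffer captures a packet when its signal-to-interference-plus-noise ratio (SINR) reaches that of the intended user. We ask how well sniffers can be assigned to channels if the central controller combines their signals, so that their SINRs add. Suppose that users undergo Nakagami fading of a fixed order $m\ge2$, and that the sniffers' SINRs are measured or, for integer $m$, fade independently with known laws. We prove that the approximation threshold is exactly $1/m$: a randomized polynomial-time algorithm attains $1/m-\epsilon$, and attaining $1/m+\epsilon$ is NP-hard. For measured SINRs, we also compete with assignments that give every monitored channel a prescribed capture probability, at any level up to the mode of the user's SINR. We determine the best ratio within a factor $1-e^{-m/e}$, and exactly for large $m$. It rises from $1/m$ to $(1+o(1))\sqrt{2/(\pi m)}$. Finally, with measured SINRs in a bounded range, the ratio $1/m$ is attained online with sublinear regret when the users' path loss and shadowing are unknown.**

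## I. Introduction

Passive monitoring supports forensics and the detection of spectrum misuse in small cell cognitive radio networks. A sniffer listens to one channel at a time, so the monitoring system must solve a *sniffer channel assignment* (SCA) problem. Chen, Lu, Zhou and Xu [1] base their model on secrecy capacity: a sniffer captures a packet if its SINR is at least the user's. They allow several sniffers per channel, approximate the resulting submodular problem greedily, and learn the capture probabilities online.

All sniffers in [1] report to one controller, yet each decodes alone. The same secrecy theory says what happens if they forward their signals instead. Colluding receivers apply maximal-ratio combining, and their SINRs add [2]. Several weak sniffers can then capture a packet that none of them could decode. *How well can sniffers be assigned in polynomial time when their signals are combined?*

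The answer depends on the fading of the monitored user. For a Rayleigh user and independent sniffers, combining gives exactly the utility function of [1]. For a user of diversity order $m>1$, such as one with $m$ independent receive branches, the capture probability is an S-shaped function of the combined SINR. Weak sniffers are complements, strong sniffers are substitutes, and the greedy algorithm has no constant ratio. Our contributions, for Nakagami-$m$ users with fixed $m\ge2$, are as follows.

1) We give a randomized $(1/m-\epsilon)$-approximation for measured sniffer SINRs and, when $m$ is an integer, for independently fading sniffers (Theorem 1). The best applicable guarantee we know from earlier work is $1/(m+1)$ for integer $m$ [3]. Our main tool is an inequality showing that saturation of the capture probability costs nothing in the worst-case ratio.

2) We prove that $1/m+\epsilon$ is NP-hard (Theorem 2). For log-normal users, the same theorem excludes every constant ratio.

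3) For measured SINRs, we compete with assignments that give each monitored channel a combined SINR of at least $\ell$, where $\ell$ is at most the mode of the user's SINR $U$. The best ratio is $\mathbb E[\ln(\ell/U)\mid U\le\ell]$ within a factor $1-e^{-m/e}$, and is exactly this number for large $m$ (Theorems 2 and 3).

4) For measured SINRs in a bounded range and users with an unknown random scale, we give a polynomial-time policy with sublinear $\delta$-regret at $\delta=1/m$ (Theorem 4). No larger $\delta$ admits such a bound unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section II discusses earlier work and Section III sets up the model. Section IV treats known fading laws, Section V treats learning, and Section VI concludes. The longer proofs are in the appendices.

## II. Related Work

SCA has been studied with perfect capture [4] and with probabilistic capture [1], [5]. Shin, Bagchi and Wang [6] require each node to be overheard by several sniffers, which also destroys submodularity. Colluding eavesdroppers are standard in physical-layer security [2], where the object of study is the secrecy rate. We know of no earlier approximation analysis of assigning such receivers to channels.

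Our problem is a form of welfare maximization with complements. Abraham et al. [7] obtain ratio $1/m$ for positive hypergraph valuations of rank $m$, which cannot express saturation. Feige et al. [3] obtain $1/(m+1)$ for the larger class MPH-$m$, which contains our utilities when $m$ is an integer. Related contention resolution schemes improve on $1/(m+1)$ for bundles of at most $m$ items [8] and attain $(1-e^{-m})/m$ for $m$-matchoids in random order [9]. Our sniffer groups have unbounded size.

The closest exact threshold is due to Cardinal and Dumeunier [10]. They obtain $1/m$ for maximizing the sum of $m$th powers of the part sizes of a set cover. This is the limit of our problem with equal weights and equal, vanishing SINRs. Theorem 2 adapts their use of the Feige–Lovász–Tetali reduction [11] to general convex functions. A discrete analogue of our function $\rho$ appears in their analysis of concave costs. The main new work here is the matching algorithm for arbitrary weights, arbitrary SINRs and saturating utilities.

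Our rounding has known ingredients: repeated sampling as in Kleinberg and Tardos [12], exponential attenuation as in Lee and Singla [13], and merging parts of several sampled sets as in Feige and Vondrák [14]. The online policy uses the counter-based exploration of [1].

## III. System Model

### A. Monitoring with Signal Combining

Fix a time slot with $S$ sniffers and $K$ channels, where channel $k$ has weight $w_k\ge0$. For a packet on channel $k$, let $U_k$ be the user's SINR and $X_{s,k}\ge0$ that of sniffer $s$. A sniffer that is out of range has $X_{s,k}=0$. The user's SINR is independent of the sniffers' SINRs.

We assume that interference and noise are uncorrelated across sniffers, so maximal-ratio combining adds SINRs. A set $A$ of sniffers then has capture probability

$$\theta_k(A)=\Pr\Big\{\sum_{s\in A}X_{s,k}\ge U_k\Big\}. \tag{1}$$

Under Nakagami-$m$ fading, $U_k$ is a constant multiple of a gamma variable $\Gamma_m$ with density $g(u)=u^{m-1}e^{-u}/\Gamma(m)$ and distribution function $G$. We rescale each channel so that the constant is 1. Thus $\theta_k(A)=\mathbb E\,G(\sum_{s\in A}X_{s,k})$.

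**Proposition 1.** *Let $m$ be an integer. Given the sniffer SINRs, let $M_{s,k}$ be independent Poisson variables with means $X_{s,k}$. Then $\theta_k(A)=\Pr\{\sum_{s\in A}M_{s,k}\ge m\}$. If $m=1$ and the sniffers are independent, then $\theta_k(A)=1-\prod_{s\in A}(1-p_{s,k})$, where $p_{s,k}=\Pr\{X_{s,k}\ge U_k\}$.*

*Proof.* $G(x)$ is the probability that a Poisson variable of mean $x$ is at least $m$, and sums of independent Poisson variables are Poisson. For $m=1$, the packet is missed exactly when all $M_{s,k}$, $s\in A$, vanish. □

The last formula is equation (2) of [1]. The first writes $\theta_k$ as an average of monotone indicators whose minimal sets have size at most $m$, which places it in MPH-$m$.

### B. Problem Formulation

The SCA problem with combining is

$$\textbf{P1}\qquad \mathrm{OPT}=\max_{A_1,\dots,A_K\text{ disjoint}}\ \sum_k w_k\theta_k(A_k).$$

The order $m$ is a fixed rational constant, and all input numbers are rational. We consider two input models.

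- **Model I (measured SINRs).** Each $X_{s,k}$ is a known number $\phi_{s,k}$, like the contexts in [1]. We write $\phi_k(A)=\sum_{s\in A}\phi_{s,k}$.
- **Model II (fading sniffers).** The order $m$ is an integer, and the $X_{s,k}$ are independent across sniffers with arbitrary laws. The input lists $\Pr\{M_{s,k}=i\}$ for $0\le i<m$.

The greedy algorithm of [1] fails for every $m>1$. Take unit weights, and let each sniffer have SINR $\eta$ on a common channel and $2\eta$ on a private channel. Greedy selects the private channels and earns $S\,G(2\eta)$, while the common channel offers $G(S\eta)$. As $\eta\to0$, the ratio tends to $2^mS^{1-m}$.

## IV. Assignment with Oracle Information

### A. The Approximation Algorithm

For set functions $f_k$, consider the configuration linear program

$$\textbf{P2}\qquad \max_{y\ge0}\ \sum_{k,A}y_{k,A}f_k(A)\quad\text{s.t.}\quad \sum_Ay_{k,A}\le1\ \ \forall k,\qquad \sum_kx_{s,k}\le1\ \ \forall s,$$

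where $x_{s,k}=\sum_{A\ni s}y_{k,A}$. With $f_k=w_k\theta_k$, it relaxes **P1**.

**Lemma 1.** *A $(1-\epsilon)$-optimal solution of **P2** with polynomial support can be found in time polynomial in the input size and $1/\epsilon$ in either of these cases:*

*(a) Model I with $f_k(A)=w_kF_k(\phi_k(A))$, where $F_k\ge0$ is nondecreasing and efficiently computable to any relative accuracy;*

*(b) Model II with $f_k=w_k\theta_k$.*

*Proof.* See Appendix A. □

Algorithm 1 rounds a feasible $y$ without looking at the SINRs. All its random choices are independent.

> **Algorithm 1: Repeated Claims**
>
> Input: $y$, a rate $\tau\in(0,1]$, and a number of rounds $J$.
>
> 1. For each channel $k$ and round $j\le J$, draw a set $O_{k,j}$. It equals $A\neq\varnothing$ with probability $\tau y_{k,A}$ and is otherwise empty. Also draw $V_{k,j}$ uniformly from $[0,1]$.
> 2. At time $j-1+V_{k,j}$, channel $k$ claims each $s\in O_{k,j}$ with probability $\exp(-\tau x_{s,k}V_{k,j})$.
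> 3. Assign each claimed sniffer to the channel that claims it first.

Let $P_{k,j}\subseteq O_{k,j}$ be the set that channel $k$ wins in round $j$. The output is the disjoint union $\hat A_k=\bigcup_jP_{k,j}$.

**Lemma 2.** *For $s\in A$, we have $\Pr\{s\in P_{k,j}\mid O_{k,j}=A,\ V_{k,j}=v\}\ge e^{-\tau(j-1+v)}$.*

*Proof.* A channel $k'$ claims $s$ during the first $v$ time units of a given round with probability

$$\int_0^v\tau x_{s,k'}e^{-\tau x_{s,k'}u}\,du=1-e^{-\tau x_{s,k'}v}.$$

We need $k$ to claim $s$ now, $k$ not to have claimed it before, and no other channel to have claimed it before. These events are independent, and the product of their probabilities is

$$e^{-\tau x_{s,k}v}\,e^{-\tau x_{s,k}(j-1)}\prod_{k'\ne k}e^{-\tau x_{s,k'}(j-1+v)}\ \ge\ e^{-\tau(j-1+v)}.\qquad\square$$

If $G$ were a pure $m$th power, the values of the pieces $P_{k,j}$ could be added, giving the ratio $\int_0^\infty e^{-m\sigma}d\sigma=1/m$. Because $G$ saturates, a later piece may be worthless. The next lemma shows that the first round makes up for this loss. Define

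$$B(x)=3x^2-2x^3\quad(0\le x\le1),\qquad B(x)=1\quad(x>1).$$

**Lemma 3 (Saturation Inequality).** *Let $(o_j,V_j,Z_j)$, $1\le j\le J$, be random triples with arbitrary dependence across $j$. Suppose that the $o_j\ge0$ are identically distributed, that $V_j$ is uniform on $[0,1]$ and independent of $o_j$, and that $Z_j\in[0,1]$ satisfies $\mathbb E[Z_j\mid o_j,V_j]\ge e^{-(j-1+V_j)}$. Then*

$$\mathbb E\,B\Big(\sum_jo_jZ_j\Big)\ge\frac{1-e^{-2J}}2\,\mathbb E\,B(o_1).$$

*Proof.* See Appendix B. □

This single cubic covers every order $m\ge2$.

**Lemma 4.** *For $m\ge2$ there is a positive random variable $\xi$ with $G(x)=\mathbb E\,B(x^{m/2}/\xi)$ for all $x\ge0$.*

*Proof.* The density of $\Gamma_m^{m/2}$ is proportional to $v\,h(v)$, where $h(v)=\exp(-v^{2/m})$. For $m\ge2$ the function $h$ is convex, and $h(v)=\int_0^\infty(c-v)^+h''(c)\,dc$ for $v>0$. Moreover, $v(c-v)^+=\frac{c^3}6\frac{d}{dv}B(v/c)$. Take $\xi$ with density proportional to $c^3h''(c)$. □

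**Theorem 1 (Approximation).** *Let $m\ge2$ and $\tau=2/m$. For every feasible $y$, every joint law of the sniffer SINRs and every channel $k$,*

$$\mathbb E\,\theta_k(\hat A_k)\ge\frac{1-e^{-2J}}m\sum_Ay_{k,A}\theta_k(A). \tag{2}$$

*Hence in Models I and II, a randomized algorithm attains expected utility at least $(1/m-\epsilon)\mathrm{OPT}$ in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Fix $k$, and fix values of the sniffer SINRs and of $\xi$. These are independent of the algorithm's choices. Put $L(A)=\sum_{s\in A}X_{s,k}$ and

$$o_j=\frac{L(O_{k,j})^{m/2}}\xi,\qquad Z_j=\Big(\frac{L(P_{k,j})}{L(O_{k,j})}\Big)^{m/2},$$

with $Z_j=1$ if the denominator vanishes. Since $m/2\ge1$, Lemma 2 and Jensen's inequality give $\mathbb E[Z_j\mid O_{k,j},V_{k,j}]\ge e^{-(j-1+V_{k,j})}$. The pieces are disjoint and $x^{m/2}$ is superadditive, so $L(\hat A_k)^{m/2}/\xi\ge\sum_jo_jZ_j$. Lemma 3 yields

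$$\mathbb E\,B\big(L(\hat A_k)^{m/2}/\xi\big)\ge\frac{1-e^{-2J}}2\cdot\frac2m\sum_Ay_{k,A}B\big(L(A)^{m/2}/\xi\big).$$

Averaging over $\xi$ and the SINRs gives (2), by Lemma 4. For the last claim, use Lemma 1 and $J=O(\log(1/\epsilon))$. □

**Remark 1.** Inequality (2) also holds when $U_k=\zeta_k\Gamma_m$ for an independent positive random scale $\zeta_k$, which can model path loss, shadowing and interference. Divide every $X_{s,k}$ by $\zeta_k$. This makes the sniffer SINRs dependent, which (2) allows.

### B. Hardness of Approximation

In Model I, let $\mathrm{OPT}_\ell\le\mathrm{OPT}$ be the best utility of an assignment in which every monitored channel has combined SINR at least $\ell$. For a user SINR $U$ with distribution function $F$, define

$$\rho_F(\ell)=\int_0^\infty\frac{F(\ell e^{-\sigma})}{F(\ell)}\,d\sigma=\mathbb E\Big[\ln\frac\ell U\,\Big|\,U\le\ell\Big]. \tag{3}$$

We use the following known result.

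**Lemma 5** ([11]; see also the proof of Theorem 3 in [10])**.** *Fix $\eta,c,r_0>0$. Consider set systems on $S$ points in which all sets have size $S/r$, with $r\ge r_0$. It is NP-hard to distinguish these cases:*

- *YES: some $r$ sets partition the points.*
- *NO: for every $i\le cr$, any $i$ sets cover at most $(1-(1-1/r)^i+\eta)S$ points.*

**Theorem 2 (Hardness).** *Let all users have a fixed law $F$ whose density is bounded and nondecreasing on $(0,\ell]$, where $\ell$ is rational and $F(\ell)>0$. For every $\epsilon>0$, it is NP-hard to find an assignment of utility at least $(\rho_F(\ell)+\epsilon)\mathrm{OPT}_\ell$ in Model I. Consequently:*

*(a) for Nakagami users with $m>1$, approximating **P1** within $1/m+\epsilon$ is NP-hard in both models;*

*(b) for log-normal users, approximating **P1** within any constant ratio is NP-hard in Model I.*

*Proof.* Apply Lemma 5 with $c=\ln(1/\eta)$, so that the NO bound also holds, trivially, for $i>cr$. Create a sniffer for each point and a unit-weight channel for each set. Let $\phi_{s,k}=\ell r/S$ if point $s$ lies in set $k$, and $\phi_{s,k}=0$ otherwise. In the YES case, $\mathrm{OPT}_\ell\ge rF(\ell)$.

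In the NO case, take any assignment, and let $z_k\in[0,1]$ be the fraction of set $k$ assigned to channel $k$. Fix $a\in[0,1)$, and let $i$ be the number of channels with $z_k>a$. Then

$$\sum_k(z_k-a)^+\le r\big(1-(1-1/r)^i+\eta\big)-ia\le\eta r+\sum_{j\ge0}\big((1-1/r)^j-a\big)^+.$$

The function $\varphi(z)=F(\ell z)/F(\ell)$ is convex and nondecreasing on $[0,1]$, with $\varphi(0)=0$. Thus $\varphi(z)=\int(z-a)^+d\nu(a)$ for a measure $\nu$ on $[0,1)$ of finite mass $C=\varphi'(1^-)$. Integrating against $\nu$ gives

$$\sum_k\varphi(z_k)\le C\eta r+\sum_{j\ge0}\varphi(e^{-j/r})\le C\eta r+1+r\rho_F(\ell).$$

For small $\eta$ and large $r_0$, the utility is therefore below $(\rho_F(\ell)+\epsilon)rF(\ell)$.

For (a), the density $g$ increases on $(0,m-1]$, and $G(\ell z)/G(\ell)\le e^\ell z^m$. Hence $\rho_G(\ell)\le e^\ell/m$, and we take $\ell$ small. Constant SINRs are also instances of Model II, up to a perturbation that makes the input rational and does not affect a constant gap.

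For (b), the log-normal density increases near 0. Here $\rho_F(\ell)$ is the mean overshoot of a Gaussian below the level $\ln\ell$, which tends to 0 as $\ell\to0$. □

These are gap reductions, so they also exclude randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorems 1 and 2 therefore determine the threshold $1/m$ for all $m\ge2$.

### C. Competing with Reliable Assignments

The hardest instances have small capture probabilities. An operator may care only about assignments that monitor each chosen channel with probability at least $G(\ell)$, which is the benchmark $\mathrm{OPT}_\ell$. Write $\rho=\rho_G$, and let $d=m-1$ be the mode of $g$.

**Theorem 3 (Reliability Curve).** *In Model I with $m\ge2$, for every $\epsilon>0$ a randomized polynomial-time algorithm attains expected utility at least*

$$(1-\epsilon)\,c_m\,\rho(\ell)\,\mathrm{OPT}_\ell\qquad\text{simultaneously for all }\ell\in(0,d],$$

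*where $c_m=1-e^{-m/e}$. There is an absolute constant $m_0$ such that this holds with $c_m=1$ for all $m\ge m_0$.*

*Proof.* See Appendix C. □

By Theorem 2, no ratio above $\rho(\ell)$ is attainable. To evaluate the endpoint, use $g'(u)=(d/u-1)g(u)$ and $1-u/d\le\ln(d/u)\le d/u-1$. Integration over $(0,d)$ gives

$$\frac{g(d)}{G(d)}-\frac1d\le\rho(d)\le\frac{g(d)}{G(d)}. \tag{4}$$

As $m\to\infty$, we have $G(d)\to1/2$ and $g(d)\sim(2\pi m)^{-1/2}$. Against assignments that capture about half the packets on each monitored channel, the threshold is therefore $(1+o(1))\sqrt{2/(\pi m)}$.

## V. Online Assignment under Uncertainty

Now let there be $N$ base stations and $T\ge2$ slots. Users of station $n$ have SINR $\zeta_n\Gamma_m$, as in Remark 1, with distribution function $F_n$. The order $m\ge2$ is known, and the law of $\zeta_n$ is not.

The channels, their operating stations, their weights and the measured SINRs form an arbitrary sequence, revealed slot by slot. The weights in a slot sum to at most $W$, and the SINRs lie in $\{0\}\cup[\phi_{\min},1]$. Monitoring a channel of station $n$ at combined SINR $x$ reveals a captured fraction in $[0,1]$ with conditional mean $F_n(x)$. The $\delta$-regret is

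$$R^\delta(T)=\sum_{t=1}^T(\delta\,\mathrm{OPT}^t-u^t),$$

where $u^t$ is the utility of the assignment chosen in slot $t$.

Combining leaves only one curve to learn per station. Put $\eta=T^{-1/4}$ and $Q=\lceil\eta^{-2}\ln T\rceil$. Cover $[\phi_{\min},S]$ by $\beta=O(m\eta^{-1}\ln(2S/\phi_{\min}))$ consecutive intervals with endpoint ratio $e^{\eta/m}$. A station–interval pair is *under-explored* while it has fewer than $Q$ samples.

> **Algorithm 2: Online Assignment with Combining** (one slot)
>
> 1. Give each under-explored pair the index 1, and each other pair its sample mean plus $2\eta$.
> 2. Let $\hat F_n(x)$ be the least index of station $n$ over the interval containing $x$ and all higher intervals. Set $\hat F_n(0)=0$.
> 3. Solve **P2** for the curves $\hat F_n$ with accuracy $\eta$.
> 4. If some $(k,A)$ in the support has its combined SINR in an under-explored pair, assign $A$ to $k$ and record the observation.
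> 5. Otherwise run Algorithm 1 with $\tau=2/m$ and $J=\lceil\ln T\rceil$.

**Theorem 4 (Regret).** *In this setting, Algorithm 2 runs in time polynomial in $T$ and the input size, and*

$$\mathbb E\,R^{1/m}(T)=O\big(WN\ln(2S/\phi_{\min})\,T^{3/4}\ln T\big).$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has $\mathbb E\,R^\delta(T)\le CT^\gamma$ for constants $\delta>1/m$ and $\gamma<1$, with $C$ polynomial in the size of a slot's input.*

*Proof.* See Appendix D. □

The factor $1/m$ is optimal, but we do not claim that the exponent $3/4$ is.

## VI. Conclusion

When sniffers combine their signals, the user's diversity order $m\ge2$ fixes the approximation threshold of SCA at $1/m$ in Models I and II. In Model I, reliable benchmarks raise the threshold to order $1/\sqrt m$. We have not determined the threshold for $m<2$, the reliability curve beyond the mode, or whether $c_m=1$ is possible for small $m$. The hardness proof uses arbitrary coverage sets, so geometric deployments may permit better ratios.

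## Appendix A: Proof of Lemma 1

The dual of **P2** minimizes $\sum_k\alpha_k+\sum_s\pi_s$ over $\alpha,\pi\ge0$, subject to $\alpha_k+\pi(A)\ge f_k(A)$. Given $\pi$ and $k$, we build a polynomial-size list such that every set $A$ has a listed set $A'$ with

$$\pi(A')\le(1+\epsilon)\pi(A),\qquad f_k(A')\ge f_k(A)/(1+\epsilon). \tag{5}$$

Start from the empty set and process the sniffers in order. At each step, extend every listed set with and without the next sniffer, and then prune. Pruning uses geometric buckets of ratio $(1+\epsilon)^{1/S}$, with a separate bucket for zero.

In case (a), bucket by price and keep the set of largest combined SINR in each bucket. In case (b), bucket by the $m$ tail probabilities $\Pr\{\sum_{s\in A}M_{s,k}\ge i\}$, $1\le i\le m$, and keep the cheapest set. Adding a sniffer acts on these probabilities by an affine map with nonnegative coefficients, so it preserves relative errors.

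In both cases each pruning loses at most a factor $(1+\epsilon)^{1/S}$, which proves (5). Nonzero bucketed quantities have polynomially bounded logarithms, and $m$ is fixed, so the lists have polynomial size.

If $(\alpha,\pi)\ge0$ satisfies all listed constraints, then $(1+\epsilon)^2(\alpha,\pi)$ is dual feasible. We now use the standard approximate-separation argument [15]. Let $V^*$ be the optimum of **P2**. Run the ellipsoid method with a bound $V$ on the dual objective, separating by the lists. For $V<V^*/(1+\epsilon)^2$ it accepts no point. Whenever it accepts no point, it returns polynomially many constraints whose primal variables support a solution of value at least $V$. Binary search on $V$ completes the algorithm. Evaluation errors and the remaining factors are absorbed by rescaling $\epsilon$. □

## Appendix B: Proof of Lemma 3

*Step 1: Separating the rounds.* For $x,x'\ge0$ with $x+x'\le1$,

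$$B(x+x')-B(x)-B(x')=6xx'(1-x-x')\ge0.$$

Thus $B(\sum_jx_j)\ge\min\{1,\sum_jB(x_j)\}$ for all $x_j\ge0$. Choose the caps

$$\lambda_1=B(5/6)=\frac{25}{27},\qquad\lambda_j=\frac{4^{2-j}}{18}\quad(j\ge2).$$

They sum to 1, so $B(\sum_jx_j)\ge\sum_j\min\{B(x_j),\lambda_j\}$.

For each $o>0$, we will construct convex nondecreasing functions $h_j$ on $[0,1]$ satisfying $h_j(z)\le\min\{B(oz),\lambda_j\}$ and

$$\sum_{j=1}^J\int_{j-1}^jh_j(e^{-\sigma})\,d\sigma\ge\frac{1-e^{-2J}}2B(o). \tag{6}$$

This suffices. Jensen's inequality, applied conditionally on $(o_j,V_j)$, gives

$$\mathbb E\big[\min\{B(o_jZ_j),\lambda_j\}\mid o_j=o\big]\ge\int_{j-1}^jh_j(e^{-\sigma})\,d\sigma.$$

The $o_j$ have a common law, so averaging and summing proves the lemma. The value $o=0$ contributes zero to both sides.

*Step 2: The case $o\ge5/6$.* We have

$$\frac{9z^2-5z^3}4-\frac{6z-1}5=\frac{(1-z)(5z-2)^2}{20}\ge0.$$

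Hence

$$\min\{B(oz),\lambda_1\}\ge B(5z/6)=\frac{25}{27}\cdot\frac{9z^2-5z^3}4\ge\frac5{27}(6z-1).$$

Take this line as $h_1$, and take $h_j=0$ for $j\ge2$. The left side of (6) equals $\frac5{27}(5-6/e)>0.517$, which exceeds the right side.

*Step 3: The case $0<o<5/6$.* Put $b=B(o)<\lambda_1$ and $\kappa=2o/(3-2o)$. Since $o(3-2o)^2\le2$ on $[0,1]$, we have $\kappa\ge b$. Therefore

$$B(oz)=bz^2\big(1+\kappa(1-z)\big)\ge b\big[(1-b)z^2+bz^2(2-z)\big].$$

Also $z^2(2-z)-(5z-1)/4=(1-z)(z-\tfrac12)^2\ge0$. We may thus take

$$h_1(z)=b\big[(1-b)z^2+b(5z-1)/4\big].$$

Its integral is

$$\int_0^1h_1(e^{-\sigma})\,d\sigma=b\int_0^1e^{-2\sigma}d\sigma+C_1b^2,\qquad C_1=\frac12-\frac5{4e}+\frac1{2e^2}>0.107.$$

For $j\ge2$, put $z_j=\lambda_j/(2b)$ and

$$h_j(z)=b\big[z^2-((z-z_j)^+)^2\big].$$

This is $bz^2$ continued by its tangent beyond $z_j$, so it is convex and nondecreasing. It is at most $bz^2\le B(oz)$, and at most $2bz_jz\le\lambda_j$.

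The inequality $u(1-u)^2\le4/27$ on $[0,1]$ gives $((z-z_j)^+)^2\le4z^3/(27z_j)$. Hence $h_j(z)\ge bz^2-8b^2z^3/(27\lambda_j)$, and

$$\sum_{j=2}^J\int_{j-1}^jh_j(e^{-\sigma})\,d\sigma\ge b\int_1^Je^{-2\sigma}d\sigma-C_2b^2,$$

where

$$C_2=\frac8{27}\sum_{j\ge2}\frac1{\lambda_j}\int_{j-1}^je^{-3\sigma}d\sigma=\frac{16}9\cdot\frac{1-e^{-3}}{e^3-4}<0.106.$$

Since $C_1>C_2$, inequality (6) follows. □

## Appendix C: Proof of Theorem 3

For $x>0$, put $\bar x=\min\{x,d\}$ and

$$\varphi_x(z)=G(\bar xz)/G(\bar x),\qquad\Psi(x)=G(x)\rho(\bar x),\qquad\Psi(0)=0.$$

The function $\varphi_x$ is convex on $[0,1]$, because $g$ increases on $[0,d]$.

The variable $\ln\Gamma_m$ has a log-concave density, so its distribution function is log-concave. Thus $G(xz)/G(x)$ is nondecreasing in $x$ for each $z\in[0,1]$. It follows that $\rho$ and $\Psi$ are nondecreasing and that $G(xz)\ge G(x)\varphi_x(z)$.

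Solve **P2** with $f_k(A)=w_k\Psi(\phi_k(A))$ by Lemma 1, and run Algorithm 1 with $\tau=1$. The optimum of this program is at least $\rho(\ell)\mathrm{OPT}_\ell$ for every $\ell\le d$. It remains to compare the output with the program's objective.

*All $m\ge2$.* For $u\le d$ and $z\le1$, we have $g(uz)\le(ze^{1-z})^dg(u)$. Integrating this, and separately using $ug(u)\le mG(u)$, gives

$$G(u/e)\le e^{-m/e}G(u),\qquad\varphi_x'(z)\le m(ze^{1-z})^d. \tag{7}$$

The first inequality implies, for every integer $J\ge1$,

$$G(x)\int_0^J\varphi_x(e^{-\sigma})\,d\sigma\ge(1-e^{-Jm/e})\Psi(x). \tag{8}$$

By Lemma 2 and Jensen's inequality, a set of combined SINR $x$ drawn in round 1 yields expected capture probability at least $G(x)\int_0^1\varphi_x(e^{-\sigma})\,d\sigma$. Inequality (8) with $J=1$ proves the first claim.

*Large $m$.* Define $a_1,a_2$ by $G(a_1)=0.9$ and $G(a_2)=0.05$. By the central limit theorem, $a_1/m\to1$ and $a_2/m\to1$. For large $m$ we also have $a_2\le d$ and $G(a_1+a_2)\ge0.95$.

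Let $D(x,u)=G(x+u)-G(x)-G(u)$. For $x>0$, the ratio $g(x+u)/g(u)$ decreases in $u$. So $D(x,\cdot)$ starts at zero, increases, and then decreases. Since $D$ is symmetric and $D(a_1,a_2)\ge0$, we get $D\ge0$ on $[0,a_1]\times[0,a_2]$. Therefore, for all $x,u\ge0$,

$$G(x+u)\ge\min\{G(x),0.9\}+\min\{G(u),0.05\}.$$

Set $\lambda_1=0.9$ and $\lambda_j=me^{-d(j-1)/e}$ for $j\ge2$. For large $m$, $\sum_{j\ge2}\lambda_j\le0.05$. Convexity makes $G$ superadditive on $[0,a_2]$, so

$$G\Big(\sum_jx_j\Big)\ge\sum_j\min\{G(x_j),\lambda_j\}.$$

As in Appendix B, it suffices to find, for each $x>0$, convex nondecreasing functions $h_j(z)\le\min\{G(xz),\lambda_j\}$ with

$$\sum_{j\le J}\int_{j-1}^jh_j(e^{-\sigma})\,d\sigma\ge(1-e^{-Jm/e})\Psi(x). \tag{9}$$

If $x\le a_1$, let $h_j$ equal $G(x)\varphi_x$ on $[0,e^{-(j-1)}]$ and continue along its tangent. Then $h_j(z)\le G(xz)\le\lambda_1$. For $j\ge2$, we also have $h_j\le\varphi_x'(e^{-(j-1)})\le\lambda_j$, by (7) and the inequality $i-1+e^{-i}\ge i/e$ for $i\ge1$. Now (9) follows from (8).

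If $x>a_1$, take $h_j=0$ for $j\ge2$ and

$$h_1(z)=\big(0.9-a_1g(d)(1-z)\big)^+.$$

Since $g\le g(d)$, we have $h_1(z)\le G(a_1z)\le\min\{G(xz),\lambda_1\}$. For large $m$, $a_1g(d)\ge1$, and $1-e^{-\sigma}\le\sigma$ gives

$$\int_0^1h_1(e^{-\sigma})\,d\sigma\ge\frac{0.405}{a_1g(d)}.$$

The ratio of this bound to $g(d)/G(d)$ tends to $0.405\pi>1$. By (4), for large $m$ the bound exceeds $\rho(d)\ge\Psi(x)$.

Thus (9) holds for all $x$ once $m$ exceeds an absolute constant. Taking $J=O(\log(1/\epsilon))$ finishes the proof. □

## Appendix D: Proof of Theorem 4

Each $\hat F_n$ is nondecreasing, so Lemma 1 gives the running time. The function $G(x)/x^m$ is nonincreasing, and scale mixtures inherit this property. Hence $F_n$ varies by at most $\eta$ on each interval.

Call a completed sample mean *accurate* if it is within $\eta$ of the average of its $Q$ conditional means. By the Azuma–Hoeffding inequality, the probability that some completed mean is ever inaccurate is at most $2N\beta/T^2$. While all are accurate, $\hat F_n\ge F_n$ at every attainable SINR, and $\hat F_n\le F_n+4\eta$ on explored intervals.

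Consider a slot that starts with accurate means and reaches step 5. The solution $y$ has estimated value at least $(1-\eta)\mathrm{OPT}^t$. Its support uses only explored intervals or zero SINR, so its true value is at least $(1-\eta)\mathrm{OPT}^t-4\eta W$. By (2), Remark 1 and $e^{-2J}\le\eta$, the conditional expected regret is at most $6\eta W/m$.

Step 4 is executed at most $N\beta Q$ times, and no slot has regret above $W/m$. Therefore

$$\mathbb E\,R^{1/m}(T)\le\frac Wm\Big(N\beta Q+6\eta T+\frac{2N\beta}T\Big),$$

which is the stated bound.

For the converse, take an instance from Theorem 2(a) with $\ell\le1$ and $\epsilon=(\delta-1/m)/3$. Repeat it in every slot and simulate the feedback. In the YES case, after polynomially many slots the policy's expected average utility is at least $(1/m+2\epsilon)rG(\ell)$. Utilities are at most $K$, so with inverse-polynomial probability some assignment has utility above $(1/m+\frac32\epsilon)rG(\ell)$. In the NO case, every assignment has utility below $(1/m+\epsilon)rG(\ell)$. Repetition distinguishes the two cases. □
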